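\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{definition}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ta}{\hat T_\alpha}
\newcommand{\Tb}{\hat T_\beta}

\begin{document}

\title{\Large\bf Sequential $f$-DP Auditing without Gaussian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the guarantees for the sequential $f$-DP auditor of Kutta, Dunsche, Wei and Zikas. The original proof rests on the Koml\'os--Major--Tusn\'ady approximation. Ours uses no invariance principle and no central limit theorem. Classification errors take two values, so they can be read off from the exits of a Brownian motion from an interval. A failure of a confidence bound is then itself a boundary crossing of that Brownian motion, and the strong law of large numbers does the rest. We also correct the statement. For a privacy claim that holds exactly, the false rejection rate was stated to equal $\gamma+o(1)$, where $\gamma$ is the significance level. This is true only as an upper bound: we prove that the rate is at most $\gamma-\gamma^2/4+o(1)$.
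\end{abstract}

\section{Introduction}

Differential Privacy (DP) is proved for algorithms, but it is their implementations that handle sensitive data. An auditor checks an implementation by sampling its outputs and testing them against the advertised guarantee. The verdict is only as trustworthy as the analysis of the auditor, and so that analysis should be easy to verify from start to finish.

\paragraph{Sequential $f$-DP Auditing}
In $f$-DP \cite{DRS}, a privacy claim is a curve $f$ that bounds the errors of all classifiers from below. Kutta, Dunsche, Wei and Zikas \cite{KDWZ} audit such claims with a procedure called \emph{Advanced Privacy Testing} (APT). After a burn-in of $M$ samples, APT tracks upper confidence bounds for the two errors of a classifier, and it stops when this pair falls below $f$. Their main result \cite[Theorem 3.1]{KDWZ} says that APT holds its significance level as $M\to\infty$, however long the audit runs, and that it finds every violation exposed by the classifier. The difficulty lies in the significance level, since the critical value is calibrated on Gaussian data while the observations are binary. In \cite{KDWZ}, this gap is closed by the Koml\'os--Major--Tusn\'ady (KMT) theorem \cite{KMT}, a deep result that couples the two random walks with error $\mathcal O(\log k)$ at time $k$.

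\paragraph{Boundary Crossing}
The closest earlier result is the invariance theorem of Robbins and Siegmund \cite{RS}; see also M\"uller \cite{Mu}. For suitable $g$, it shows that the probability of a standardized random walk crossing $\sqrt M g(k/M)$ at some $k\ge M$ converges to its Brownian counterpart. It is built on Donsker's theorem, which covers bounded time ranges, so late crossings of the walk need a separate argument. Recent work on asymptotic confidence sequences mostly relies on strong approximations \cite{WS,BKL,MW,GL}. Either route could replace KMT in the analysis of APT, but each would put another approximation theorem in its place.

\paragraph{Embedding without Approximation}
We start from the two-point case of Skorokhod's embedding \cite{Sk}, which is the gambler's ruin formula. It writes the random walk as $W(\tau_k)$, for a Brownian motion $W$ and times with $\tau_k/k\to1$. This device is classical. It underlies Strassen's invariance principle \cite{St} and the textbook proofs of Donsker's theorem and of the law of the iterated logarithm \cite[Chapter 5]{MP}, and it has been used to bound non-crossing probabilities from below, e.g.\ in \cite{AB}. To obtain an invariance principle, one goes on to estimate $W(\tau_k)-W(k)$. Our point is that APT needs no such estimate. The walk lies on the Brownian path, and replacing $k$ by $\tau_k$ in the \emph{boundary} costs only a factor close to one. The same factor absorbs the estimated variance and the dependence of the critical value on $M$.

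\medskip\noindent
This paper contributes the following:
\begin{itemize}
\item[1)] A complete proof of the guarantees for APT (Theorem \ref{theo:main}) from the strong law of large numbers and basic properties of Brownian motion. In particular, it involves
\begin{itemize}
\item[a)] no weak or strong invariance principle, and no bound on a coupling error,
\item[b)] no tail bound for the random walk, and no split into early and late times.
\end{itemize}
\item[2)] A correction of \cite[Theorem 3.1\,b)]{KDWZ}. The equality printed there is false, and we prove an inequality slightly stronger than the intended one (Remark \ref{rem:eq}).
\end{itemize}

\paragraph{Paper structure.}
Section \ref{sec:2} fixes notation and describes the auditor. Section \ref{sec:3} states the theorem and compares it with the original. The full proof is in Appendix \ref{app}.

\section{Background}\label{sec:2}

\subsection{$f$-Differential Privacy}

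Let $P$ and $Q$ be the output distributions of a mechanism on two neighboring databases. A classifier $\phi$ assigns to each output a label in $\{0,1\}$, possibly using fresh randomness. Its two errors are
\[
\alpha_\phi:=\EE_{X\sim P}[\phi(X)],\qquad \beta_\phi:=\EE_{Y\sim Q}[1-\phi(Y)].
\]

\begin{definition}[$f$-DP, \cite{DRS}]
Let $f:[0,1]\to[0,1]$ be convex and non-increasing. A mechanism is $f$-DP if $\beta_\phi\ge f(\alpha_\phi)$ for all neighboring databases and all classifiers $\phi$.
\end{definition}

We use convexity only to know that $f$ is continuous on $(0,1)$.

\subsection{Sequential auditing scheme}\label{sec:apt}

We recall APT \cite[Algorithms 1, 4 and 5]{KDWZ} in the setting of \cite[Theorem 3.1]{KDWZ}, where the classifier $\phi$ is fixed in advance and sampling may go on forever. Let $X_1,X_2,\ldots\sim P$ and $Y_1,Y_2,\ldots\sim Q$ be independent, and put
\[
\hat\alpha_k:=\frac1k\sum_{i=1}^k\phi(X_i),\qquad
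\hat\beta_k:=\frac1k\sum_{i=1}^k\bigl(1-\phi(Y_i)\bigr).
\]
Given a level $\gamma\in(0,1)$ and a burn-in size $M$, the critical value $q_M$ is the $(1-\gamma/2)$-quantile of
\begin{equation}\label{e:gauss}
\sup_{k\ge M}\frac{Z_1+\dots+Z_k}{\sqrt{k\log(20+k/M)}},\qquad Z_i\ \text{i.i.d.}\ \mathcal N(0,1).
\end{equation}
As in the analysis of \cite{KDWZ}, we mean the exact quantile, which an implementation approximates by simulation. It is positive and finite by Lemma \ref{lem:q}. With $s(u):=\sqrt{u(1-u)}$, the confidence adjustment of an estimate $u\in[0,1]$ is
\begin{equation}\label{e:adj}
U_{M,k}(u):=\min\Bigl\{1,\ u+q_M\,s(u)\sqrt{\log(20+k/M)/k}\Bigr\}.
\end{equation}
APT computes $\Ta(k):=U_{M,k}(\hat\alpha_k)$ and $\Tb(k):=U_{M,k}(\hat\beta_k)$. It \emph{rejects}, i.e.\ outputs \texttt{"DP violation"}, if
\begin{equation}\label{e:rej}
\Tb(k)<f\bigl(\Ta(k)\bigr)
\end{equation}
at some evaluation time $k$. In \cite{KDWZ}, these times are the multiples of a fixed period after the burn-in. We allow any infinite set of integers $k\ge M$.

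\section{Methodology}\label{sec:3}

The behavior of APT depends on whether $(\alpha_\phi,\beta_\phi)$ lies above, on or below the claimed curve. The first and the last case follow from the consistency of $\hat\alpha_k$ and $\hat\beta_k$. Only the middle case depends on the precise calibration of $q_M$, and only there do we use the embedding. The proof is given in the Appendix, Section \ref{sec:proof}.

\begin{theo}\label{theo:main}
Fix $\gamma\in(0,1)$ and a classifier $\phi$ with $(\alpha_\phi,\beta_\phi)\in(0,1)^2$.
\begin{itemize}
\item[a)] If $f(\alpha_\phi)<\beta_\phi$, then, as $M\to\infty$,
\[
\PP(\text{APT rejects})=o(1).
\]
\item[b)] If $f(\alpha_\phi)=\beta_\phi$, then, as $M\to\infty$,
\[
\PP(\text{APT rejects})\le\gamma-\gamma^2/4+o(1).
\]
\item[c)] If $f(\alpha_\phi)>\beta_\phi$, then, for every $M$,
\[
\PP(\text{APT rejects})=1.
\]
\end{itemize}
\end{theo}

\begin{rem}\label{rem:eq}
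Parts a) and c) are those of \cite[Theorem 3.1]{KDWZ}. Part b) is printed there with ``$=\gamma+o(1)$''. We do not prove this equality, because it is false: Theorem \ref{theo:main}\,b) contradicts it whenever the hypothesis of b) holds. A concrete case is $P=\mathcal N(0,1)$, $Q=\mathcal N(1,1)$, $\phi(x)=\mathbf 1\{x\ge1/2\}$ and $f(u)=\Phi(\Phi^{-1}(1-u)-1)$, where $\Phi$ is the standard normal distribution function.

The intended meaning is evidently ``$\le\gamma+o(1)$''. The text of \cite{KDWZ} describes $\gamma$ as a bound, and its proof ends with Bonferroni's inequality, which gives just that. Theorem \ref{theo:main} contains this statement with no added assumption. The separate result of \cite{KDWZ} on classifiers that are updated during the audit is not treated here.
\end{rem}

\section*{Ethical Considerations}
This work analyzes a published auditor. It involves no personal data and introduces no new attack.

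\section*{Open Science}
The results are mathematical and depend on no code or data.

\appendix

\section{Proofs and Technical Details}\label{app}

Write $g(x):=\sqrt{x\log(20+x)}$ for $x\ge1$. This function is increasing, and
\begin{equation}\label{e:g}
g(cx)\le c\,g(x)\qquad\text{for } c\ge1,
\end{equation}
because $\log(20+cx)\le\log c+\log(20+x)\le c\log(20+x)$.

Let $W$ be a standard Brownian motion. Besides the strong Markov property, we use three textbook facts \cite[Chapters 1 and 2]{MP}.
\begin{enumerate}
\item[B1)] For $c>0$, the process $x\mapsto W(cx)/\sqrt c$ is again a standard Brownian motion.
\item[B2)] For $a,b>0$, the first exit time of $W$ from $(-a,b)$ has mean $ab$, and the exit is at $-a$ with probability $b/(a+b)$. This is optional stopping for $W(t)$ and $W(t)^2-t$.
\item[B3)] $W(x)/g(x)\to0$ a.s.\ as $x\to\infty$. Indeed, Doob's inequality gives $\EE\max_{x\le t}W(x)^4\le10t^2$, so
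\[
\EE\sum_{j\ge0}\ \max_{2^j\le x\le2^{j+1}}\frac{W(x)^4}{g(x)^4}\le\sum_{j\ge0}\frac{40}{\log^2(20+2^j)}<\infty .
\]
\end{enumerate}
By B3), the variable $L:=\sup_{x\ge1}W(x)/g(x)$ is a.s.\ finite. We first check that the critical values, which are calibrated in discrete time, are in the limit large enough for continuous time.

\begin{lemma}\label{lem:q}
All $q_M$, as well as $q:=\liminf_{M\to\infty}q_M$, lie in $(0,\infty)$, and $\PP(L\ge q)\le\gamma/2$.
\end{lemma}

\begin{proof}
The variable \eqref{e:gauss} has the same law as $L_M:=\sup_{k\ge M}W(k/M)/g(k/M)$. Since $W(1)/g(1)\le L_M\le L$ and $1-\gamma/2>1/2$, the quantiles $q_M$ lie between two positive constants.

By continuity of the paths, $L_M\to L$ a.s. If $c>q$, then $q_M<c$ for infinitely many $M$, so Fatou's lemma gives $\PP(L>c)\le\liminf_M\PP(L_M>c)\le\gamma/2$. Letting $c\downarrow q$, we get $\PP(L>q)\le\gamma/2$.

Finally, suppose $L=q$. As $q>0$, the supremum is attained by B3), and hence
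\[
W(1)=\inf_{x\ge1}\bigl\{q\,g(x)-[W(x)-W(1)]\bigr\}.
\]
The right side is independent of $W(1)$, which has a density. Thus $\PP(L=q)=0$.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:cover}
Let $\hat p_k$ be the mean of the first $k$ terms of an i.i.d.\ Bernoulli$(p)$ sequence, where $0<p<1$. Then the events $F_M:=\{U_{M,k}(\hat p_k)<p\text{ for some }k\ge M\}$ satisfy
\[
\limsup_{M\to\infty}\PP(F_M)\le\gamma/2 .
\]
\end{lemma}

\begin{proof}
Only the law of the sequence matters, so we may generate it from $W$. Put $\sigma:=s(p)$ and $\tau_0:=0$. Let $\tau_i$ be the first time $t>\tau_{i-1}$ at which $W(t)-W(\tau_{i-1})$ equals $(p-1)/\sigma$ or $p/\sigma$, and write this increment as $(p-\xi_i)/\sigma$. By the strong Markov property and B2), the $\xi_i$ are i.i.d.\ Bernoulli$(p)$, and the gaps $\tau_i-\tau_{i-1}$ are i.i.d.\ with mean $p(1-p)/\sigma^2=1$. Summing the increments gives $W(\tau_k)=k(p-\hat p_k)/\sigma$. By \eqref{e:adj}, $F_M$ is therefore the event that
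\begin{equation}\label{e:cross}
W(\tau_k)>q_M\,\frac{s(\hat p_k)}{\sigma}\,\sqrt M\,g(k/M)\qquad\text{for some }k\ge M .
\end{equation}

Fix $r\in(0,1)$, and take $M$ so large that $q_M\ge rq$. By the strong law of large numbers, $\tau_k/k\to1$ and $s(\hat p_k)\to\sigma$ a.s. Hence the event
\[
G_M:=\bigl\{rk\le\tau_k\le k/r\ \text{ and }\ s(\hat p_k)\ge r\sigma\ \text{ for all }k\ge M\bigr\}
\]
has probability tending to one. On $F_M\cap G_M$, pick $k$ as in \eqref{e:cross} and set $x:=\tau_k/(rM)$. Then $1\le x\le r^{-2}k/M$, so $g(k/M)\ge r^2g(x)$ by \eqref{e:g}. Now \eqref{e:cross} yields
\[
W(rMx)>rq\cdot r\cdot\sqrt M\cdot r^2g(x)\ge r^4q\,\sqrt{rM}\,g(x).
\]
Using B1) with the constant $c=rM$, we conclude that
\[
\PP(F_M\cap G_M)\le\PP\Bigl(\sup_{y\ge1}\frac{W(rMy)}{\sqrt{rM}\,g(y)}>r^4q\Bigr)=\PP(L>r^4q).
\]
Thus $\limsup_M\PP(F_M)\le\PP(L>r^4q)$. As $r\uparrow1$, the right side decreases to $\PP(L\ge q)$, which is at most $\gamma/2$ by Lemma \ref{lem:q}.
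\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}\label{sec:proof}

By the strong law, $(\hat\alpha_k,\hat\beta_k)\to(\alpha_\phi,\beta_\phi)$ a.s. Recall that $f$ is non-increasing, and continuous at $\alpha_\phi$.

\paragraph{Part a)}
Since $q_M>0$, we have $U_{M,k}(u)\ge u$. So \eqref{e:rej} implies $\hat\beta_k<f(\hat\alpha_k)$, a condition that does not involve $M$. Almost surely it holds for only finitely many $k$, because $\hat\beta_k-f(\hat\alpha_k)\to\beta_\phi-f(\alpha_\phi)>0$. Hence the probability that it holds for some $k\ge M$ tends to zero.

\paragraph{Part b)}
If $\Ta(k)\ge\alpha_\phi$ and $\Tb(k)\ge\beta_\phi$, then $f(\Ta(k))\le f(\alpha_\phi)=\beta_\phi\le\Tb(k)$, and \eqref{e:rej} fails. So APT never rejects on the intersection of the events
\[
\{\Ta(k)\ge\alpha_\phi\text{ for all }k\ge M\}\qquad\text{and}\qquad\{\Tb(k)\ge\beta_\phi\text{ for all }k\ge M\}.
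\]
The first is determined by the variables $\phi(X_i)$ and the second by the variables $1-\phi(Y_i)$, so they are independent. By Lemma \ref{lem:cover}, each has probability at least $1-\gamma/2-o(1)$. Therefore
\[
\PP(\text{APT rejects})\le1-(1-\gamma/2)^2+o(1)=\gamma-\gamma^2/4+o(1).
\]

\paragraph{Part c)}
Fix $M$. Since $q_M<\infty$ and $s\le1/2$, the term added in \eqref{e:adj} tends to zero as $k\to\infty$. Thus $\Tb(k)-f(\Ta(k))\to\beta_\phi-f(\alpha_\phi)<0$ a.s. So, almost surely, \eqref{e:rej} holds for all large $k$, and in particular at some evaluation time. \qed

\begin{rem}
The argument also covers three variations of the setup.
\begin{itemize}
\item[i)] The proof in \cite{KDWZ} mentions estimating the variance from the burn-in sample alone. This replaces $s(\hat p_k)$ by $s(\hat p_M)$ in \eqref{e:cross}, and $s(\hat p_M)\ge r\sigma$ on $G_M$ as well.
\item[ii)] If the two i.i.d.\ sequences $(X_i)$ and $(Y_i)$ depend on each other, a union bound in part b) still gives the bound $\gamma+o(1)$.
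\item[iii)] A randomized classifier might report a probability $\phi(x)\in[0,1]$ instead of a label. In that case, replace B2) by the general form of Skorokhod's embedding: every law with mean zero and variance one is the law of $W(\tau)$ for a stopping time with $\EE\tau=1$ \cite[Chapter 5]{MP}. In Lemma \ref{lem:cover}, let $\sigma^2$ be the variance of the $[0,1]$-valued terms. If $\sigma=0$, then $\PP(F_M)=0$. Otherwise $s(\hat p_k)\to s(p)\ge\sigma$ a.s., and the rest of the proof is unchanged.
\end{itemize}
\end{rem}

\end{document}
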